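# Exact Recovery of Geodesics and Flats by Conditional Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares reproduces noise-free linear data, and so does every weighted average whose weights sum to one and are centered at the target. Fan and Müller (2021) proved an analogue for conditional Wasserstein barycenters with least squares weights and collinear predictors. We determine all signed weights with this property, for any number of predictors. For distributions on $\mathbb R^d$, $d\ge2$, a weight recovers every flat family of distributions if and only if it has nonnegative integral against every nonnegative concave function on the predictor domain. The same functions give the optimal quadratic growth constant of the barycenter objective. It follows that the global regression model can be exact on the whole convex hull of a design only if this hull is a simplex, and that local polynomial smoothers of degree two or more fail at extreme points unless they interpolate. We identify the convex set of predictor levels at which the global model is exact, obtain parametric rates in its interior, and show inconsistency outside it. For a scalar predictor we also prove the converse of geodesic recovery: data that the global model fits perfectly lie on a geodesic.

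KEY WORDS: Optimal Transport, Fréchet Regression, Negative Weights, Geodesics, Hermite–Hadamard Inequality, Variance Inequality.

## 1 Introduction

Let $M\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. The space $\mathcal W_2(M)$ of probability measures on $M$ carries the metric
$$W_2^2(\mu,\nu)=\min\{E\|Z-Y\|^2: Z\sim\mu,\ Y\sim\nu\}.$$
A barycenter minimizes a weighted sum of squared distances to given measures (Agueh and Carlier, 2011). Fréchet regression (Petersen and Müller, 2019) takes the weights from a Euclidean regression method, so some of them are usually negative.

Fan and Müller (2021) developed this approach for multivariate distributions. Their Theorem 1 says that the global model recovers a geodesic when the predictors lie on a line and the responses lie at matching positions on the geodesic. They compare this with the recovery of a line or a linear surface by least squares. Their proof combines the triangle inequality with the fact that the weights change sign only once along the line, and so it covers neither surfaces nor other weights. We ask which weights recover linear data in Wasserstein space, and whether linear data are the only data that are recovered.

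For nonnegative weights, barycenters within an admissible class of deformations are obtained by averaging transport maps (Boissard et al., 2015), and extendability of geodesics yields quadratic growth of the objective (Ahidar-Coutrix et al., 2020). With signed weights the problem is not convex. Gallouët et al. (2025) treat extrapolation from two measures. Tornabene et al. (2025) prove existence in general and uniqueness when only one weight is positive. Jacobs and Zhou (2026) give a sufficient condition for optimality and uniqueness in terms of a dual saddle point. Gallouët et al. (2026) give necessary conditions and show that uniqueness can fail for absolutely continuous data. For Gaussian responses, Nguyen and Uribe (2026) find a data-dependent range in which the regression problem is well posed.

We obtain a necessary and sufficient condition for recovery. It depends only on the weights and their domain, allows any pattern of signs, and comes with the best growth constant. It rests on a description of the squared distance from a measure to a flat family: after removal of a quadratic polynomial, the functions that occur are, up to scaling and uniform limits, exactly the nonnegative concave functions. All of them occur already in the plane.

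Section 2 introduces the models and Section 3 gives the criterion. Section 4 treats the global model and the converse problem, and Section 5 treats estimation from noisy data. Examples are in Section 6 and proofs are in Section 7.

## 2 Weighted Barycenters and Flats

Let $D\subset\mathbb R^q$ be a convex body. A *weight at* $x\in D$ is a finite signed measure $w$ on $D$ with
$$\int dw=1,\qquad \int t\,w(dt)=x.$$
For a predictor $X\in D$ with nonsingular covariance $\Sigma$, the global model uses the weight
$$w_x(dt)=s_G(t,x)\,P(X\in dt),\qquad s_G(t,x)=1+(t-EX)^T\Sigma^{-1}(x-EX).\tag{1}$$
Its fit $\mu_G(x)$ for a random response $\nu$ minimizes $E\,s_G(X,x)W_2^2(\mu,\nu)$ over $\mu$. The estimate $\hat\mu_G(x)$ is the same object for the empirical distribution of a sample. Local linear weights are the weights (1) of a kernel-weighted design. Local polynomial weights of higher degree are also weights at $x$.

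**Definition 1** (Flats and recovery). A *flat* over $D$ is a family $\nu_t\in\mathcal W_2(M)$, $t\in D$, that maps each segment in $D$ to a constant speed geodesic, possibly of speed zero. A weight $w$ at $x$ *recovers* the flat if $\nu_x$ minimizes
$$F_w(\mu)=\int W_2^2(\mu,\nu_t)\,w(dt),\qquad \mu\in\mathcal W_2(M).$$

For $q=1$ a flat is a geodesic. Location-scale families with diagonal scale matrices and families with a common copula are flats when their parameters, or their marginal quantile functions, are affine in $t$. Taking $D$ larger than the convex hull of the support of $w$ expresses that the flat extends beyond the data.

Fan and Müller minimize over absolutely continuous measures. These are dense and $F_w$ is continuous, so for absolutely continuous $\nu_x$ the two notions of recovery agree.

## 3 A Criterion for Exact Recovery

Let $\mathcal K(D)$ be the set of nonnegative continuous concave functions on $D$. For a weight $w$ at $x$, put
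$$\kappa(w)=\inf\Big\{\int\varphi\,dw:\ \varphi\in\mathcal K(D),\ \varphi(x)=1\Big\}\in[-\infty,1].$$

**Theorem 1** (Optimal growth constant). *For $d\ge2$ and every weight $w$ at $x$,*
$$\inf\frac{F_w(\mu)-F_w(\nu_x)}{W_2^2(\mu,\nu_x)}=\kappa(w),\tag{2}$$
*where the infimum is over all flats over $D$ and all $\mu\ne\nu_x$. The infimum is unchanged if $\mu$ and all $\nu_t$ are required to have infinitely differentiable densities.*

For $d=1$ the ratio in (2) is always one, by the quantile representation. Thus the constant changes between dimensions one and two and never again.

If $w$ is nonnegative and supported in $x+(D-x)/(1+\lambda)$, concavity gives $\kappa(w)\ge\lambda/(1+\lambda)$. This is the constant of Ahidar-Coutrix et al. (2020), whose result needs nonnegative weights but not flat data.

**Theorem 2** (Characterization of recovering weights). *For $d\ge2$ and a weight $w$ at $x$, the following are equivalent.*

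*(i) $w$ recovers every flat over $D$.*

*(ii) $w$ recovers every flat over $D$ with infinitely differentiable densities.*

*(iii) $\int\varphi\,dw\ge0$ for all $\varphi\in\mathcal K(D)$.*

*(iv) There is a probability measure $\pi$ on $D$ with $\int f\,dw\le\int f\,d\pi$ for all continuous convex $f$.*

*When these hold, $\nu_x$ is the only minimizer of $F_w$ if $\kappa(w)>0$ or if all $\nu_t$ are absolutely continuous.*

On $D=[a,b]$, each $\varphi\in\mathcal K(D)$ is a nonnegative affine function plus a mixture of tent functions. Hence $w$ recovers all geodesics if and only if
$$\int(\min(t,u)-a)\,(b-\max(t,u))\,w(dt)\ge0\qquad\text{for all }u\in[a,b].\tag{3}$$
This is the condition for a signed measure to satisfy the upper Hermite–Hadamard inequality; see Fink (1998) and Florea and Niculescu (2007).

**Corollary 1** (Interior and boundary behavior of smoothers). *Let $d\ge2$ and let $w$ be a weight at $x$.*

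*(a) If $D$ contains the ball of radius $\delta$ about $x$, then $\kappa(w)\ge1-\delta^{-1}\int\|t-x\|\,|w|(dt)$.*

*(b) If $x$ is an extreme point of $D$ and $w\ne\delta_x$ recovers every flat, then $\int\|t-x\|^2\,w(dt)<0$.*

By (a), smoothers with uniformly bounded total variation recover all flats at an interior point once the bandwidth is small. Local polynomial weights of degree at least two have $\int\|t-x\|^2dw=0$. By (b), at an extreme point they fail for some flat unless $w=\delta_x$. Removing second order bias at the end of an interval is therefore incompatible with recovering all geodesics.

## 4 Conditional Barycenters as Flats

Write $Lf(x)=E\,s_G(X,x)f(X)$ for the least squares affine approximation of $f$, and define the *recovery region*
$$\mathcal R=\{x\in\mathbb R^q: L\varphi(x)\ge0\ \text{ for all }\varphi\in\mathcal K(D)\}.$$
This set is closed and convex. It lies in $D$ because $L$ fixes affine functions. It contains a neighborhood of $EX$, where the weights are nonnegative. By Theorem 2, for $d\ge2$ the global model recovers every flat at $x$ exactly when $x\in\mathcal R$.

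**Theorem 3** (The recovery region).

*(a) If $q=1$, then $\mathcal R=D$.*

*(b) Let $D$ be the convex hull of the support of $X$. If $\mathcal R=D$, then $D$ is a simplex. If $q\ge2$ and the law of $X$ is centrally symmetric, then $\mathcal R$ contains no extreme point of $D$.*

*(c) If $D$ is a simplex and the barycentric coordinates of $X$ have a Dirichlet distribution, then $\mathcal R=D$.*

*(d) If $X$ has a log-concave density, then $\mathcal R$ contains $\{x:(x-EX)^T\Sigma^{-1}(x-EX)\le1\}$.*

Part (a) is the geodesic recovery of Fan and Müller. By (b) and (c), a uniform design on $D$ has $\mathcal R=D$ if and only if $D$ is a simplex, which is automatic only for $q=1$. For a finite design whose hull is not a simplex, recovery fails at a vertex of the hull. Noise-free flat data can then have a nonzero residual at a design point.

We turn to the converse for $q=1$. For three data points $(x_i,\nu_i)$, ordered so that $a=x_2-x_1\ge0$ and $b=x_3-x_2\ge0$, write $d_{ij}=W_2(\nu_i,\nu_j)$ and
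$$\Delta=(b\,d_{12}-a\,d_{23})^2+ab\,\{(d_{12}+d_{23})^2-d_{13}^2\}\ge0.\tag{4}$$
The first term measures a change of speed. The second measures slack in the triangle inequality.

**Theorem 4** (Perfect fits are geodesics). *Let $q=1$ and $d\ge1$, and let $(X,\nu)$ be any random element of $D\times\mathcal W_2(M)$ with $\operatorname{Var}X>0$. Let $e$ be the $W_2$ distance from $\nu$ to the set of global fits at $X$. Then, with $\Delta$ computed from three independent copies of $(X,\nu)$,*
$$E\Delta\le21\operatorname{diam}(M)\operatorname{Var}(X)\,(Ee^2)^{1/2}.\tag{5}$$
*Moreover, $e=0$ almost surely if and only if $\nu=\gamma(X)$ almost surely for a constant speed geodesic $\gamma$ defined on the convex hull of the support of $X$.*

The theorem applies to samples as well as populations. It assumes neither absolute continuity, nor uniqueness of the fit, nor a deformation model.

## 5 Consistency of the Global Estimate

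Fan and Müller obtain a parametric rate for responses in an admissible deformation class. Their proof compares the fit with competitors from that class. Example 1 below shows that a competitor outside a flat family can do better. The recovery region determines when this can happen under the following random coefficient model.

(RC) There is a flat $(\nu_\theta)$ over a convex body $\Theta\subset\mathbb R^p$ such that the response is $\nu_{A+BX}$. The random pair $(A,B)$ is independent of $X$, and almost surely $A+Bt$ is interior to $\Theta$ for all $t\in D$.

Given an i.i.d. sample, let $\hat\theta(x)$ be the least squares prediction at $x$ from the parameters $\theta_i=A_i+B_iX_i$, and let $\theta(x)=E(A+Bx)$.

**Theorem 5** (Consistency inside and failure outside). *Let $d\ge2$, and let $\hat\mu_G(x)$ be any minimizer over $\mathcal W_2(M)$.*

*(a) Under (RC), the conditional barycenter at $x\in D$ is $\nu_{\theta(x)}$. If $x$ is interior to $\mathcal R$, then almost surely $\hat\mu_G(x)=\nu_{\hat\theta(x)}$ for all large $n$. In particular,*
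$$W_2^2(\hat\mu_G(x),\nu_{\theta(x)})=O_p(n^{-1}).$$

*(b) If $x\in D\setminus\mathcal R$, there is a flat over $D$ with infinitely differentiable densities such that, for the noise-free responses $\nu_{X_i}$,*
$$\liminf_n W_2(\hat\mu_G(x),\nu_x)>0\quad\text{almost surely.}$$

## 6 Examples

**Example 1** (Factorial designs). Let $X$ be uniform on $\{-1,1\}^q$ and let $D=[-1,1]^q$. For a vertex $v$, the function $\min_j(1+v_jt_j)$ belongs to $\mathcal K(D)$ and vanishes at all other vertices. Thus no weight may be negative, and $\mathcal R=\{x:\sum_j|x_j|\le1\}$. This is a fraction $1/q!$ of the cube.

For an explicit failure take $q=d=2$ and
$$\nu_t=N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2)),\qquad \sigma_j=4+3t_j.$$
At $x=(-1,-1)$, the pairs $\sigma=(1,1),(1,7),(7,1),(7,7)$ have weights $\frac34,\frac14,\frac14,-\frac14$. Let $\mu$ be the law of $(Z,Z)$ with $Z$ standard normal. Then
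$$W_2^2(\mu,\nu_t)-W_2^2(\nu_x,\nu_t)=2(\sigma_1+\sigma_2-\|\sigma\|),$$
so $F_w(\mu)-F_w(\nu_x)=4-3\sqrt2<0$.

Among product measures the objective splits into two univariate problems and is minimized by $\nu_x$. Every global fit therefore has dependent coordinates, although no response does. Truncating the underlying standard normal variables far out gives the same conclusion on a compact $M$.

**Example 2** (Spherical designs). Let $X$ be uniform on the unit ball $D$, so that $\Sigma=I/(q+2)$. The function $\varphi(t)=1-\|t\|^2+(t_1-r)^2$ belongs to $\mathcal K(D)$, and its least squares fit at $(r,0,\dots,0)$ is $3/(q+2)-r^2$. Together with Theorem 3(d), this shows that $\mathcal R$ is a ball with Mahalanobis radius between $1$ and $\sqrt3$, for every $q$. In particular, $P(X\in\mathcal R)\le\{3/(q+2)\}^{q/2}$.

**Example 3** (Quadratic extrapolation). The weights $1,-3,3$ at $t=0,1,2$ extrapolate to $x=3$. Take $D=[-a,b]$ with $a\ge0$ and $b\ge3$. The integral in (3) is piecewise linear in $u$ and vanishes at the endpoints. At the three nodes it equals
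$$a(b-3),\qquad a(b-4)-3,\qquad (a+3)(b-2).$$
Thus all geodesics over $D$ are recovered if and only if $a(b-4)\ge3$. Extendability up to the target is not enough.

## 7 Proofs and Auxiliary Results

We use three standard facts. First, every constant speed geodesic $(\gamma_\lambda)_{0\le\lambda\le1}$ consists of the laws of $(1-\lambda)Y_0+\lambda Y_1$ for an optimal coupling $(Y_0,Y_1)$. Second, for every $\mu$,
$$W_2^2(\mu,\gamma_\lambda)\ge(1-\lambda)W_2^2(\mu,\gamma_0)+\lambda W_2^2(\mu,\gamma_1)-\lambda(1-\lambda)W_2^2(\gamma_0,\gamma_1).\tag{6}$$
These are Theorems 7.2.2 and 7.3.2 of Ambrosio et al. (2008). Third, gradients of convex functions are optimal maps, and an optimal plan from an absolutely continuous measure is unique and induced by a map (Brenier, 1991).

Write $m(\mu)=\int\|y\|^2d\mu$. Given a flat, a point $x\in D$ and a measure $\mu$, define the *profile*
$$g(t)=W_2^2(\mu,\nu_t)-W_2^2(\nu_x,\nu_t).$$
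The ratio in (2) is $\int g\,dw/g(x)$.

### 7.1 Distance profiles

**Lemma 1** (Constraints on profiles). *For each flat there is a quadratic form $Q$ with $W_2^2(\nu_t,\nu_{t'})=Q(t-t')$. Each profile $g$ is continuous and concave. For every $\eta>0$ there is an affine function $\ell\le g$ with $\ell(x)=-\eta$.*

*Proof.* The representation of geodesics gives
$$m(\nu_{(1-\lambda)t+\lambda t'})=(1-\lambda)m(\nu_t)+\lambda m(\nu_{t'})-\lambda(1-\lambda)W_2^2(\nu_t,\nu_{t'}).\tag{7}$$
So $t\mapsto m(\nu_t)$ is a polynomial of degree at most two on every segment. On a cube inside $D$, interpolation in each coordinate shows that it is a polynomial, necessarily of total degree at most two. Every point of $D$ lies on a segment through the interior of the cube, so the same polynomial represents it on all of $D$. By (7), its quadratic part is the required $Q$. Hence $g$ is continuous, and (6) shows that it is concave.

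Suppose that $x=\sum_i\pi_it_i$ is a convex combination of points of $D$. Glue optimal couplings to obtain $Z\sim\mu$ and $Y_i\sim\nu_{t_i}$ with each pair $(Z,Y_i)$ optimal. Then
$$\sum_i\pi_iE\|Z-Y_i\|^2\ge\frac12\sum_{i,j}\pi_i\pi_jE\|Y_i-Y_j\|^2\ge\frac12\sum_{i,j}\pi_i\pi_jQ(t_i-t_j)=\sum_i\pi_iQ(t_i-x).$$
This is an instance of the nonnegative curvature inequality of Sturm (1999), and it says that $\sum_i\pi_ig(t_i)\ge0$.

Thus $(x,-\eta)$ lies outside the convex hull of the epigraph of $g$. This hull is closed, because the graph is compact. A strictly separating hyperplane cannot be vertical, since $x\in D$. Its parallel through $(x,-\eta)$ is the graph of the required $\ell$. ∎

The next lemma shows that there are no further constraints. We build a wheel whose spokes stop just short of the rim, and force one atom to travel from the rim to the hub through the cheapest gap. The use of fine chains of atoms to move mass at negligible quadratic cost comes from Andoni et al. (2018). Here the gaps must also vary with $t$ in a prescribed way while the family stays exactly flat.

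**Lemma 2** (Realization of profiles). *Let $d\ge2$, $x\in D$, $\varphi\in\mathcal K(D)$ and $\eta>0$. There are a flat and a measure $\mu$, all with infinitely differentiable densities, a constant $C>0$, and an affine function $\alpha$ with $\alpha(x)=0$, such that*
$$\sup_D|C(g-\alpha)-\varphi|<\eta.$$

*Proof.* After translating and rescaling, $M$ contains the closed unit ball $\mathbb B$. A continuous concave function on $D$ is a uniform limit of minima of finitely many affine majorants. Adding a small constant, we may therefore assume that
$$\varphi=\min_{k\le N}\ell_k,$$
with each $\ell_k$ affine and strictly positive on $D$. Put $r_k(t)=\ell_k(t)/\ell_k(x)$, and choose $\Lambda\ge1$ with $\Lambda^{-1}\le r_k\le\Lambda$ on $D$.

*Step 1: the flat.* Choose distinct unit vectors $u_1,\dots,u_N$ in one plane. Choose $b\in(0,1)$ so close to one that the caps $H_k=\{y\in\mathbb B:u_k^Ty>b\}$ are disjoint. Then choose $c>b$ with $c+\Lambda(c-b)<1$. On $\mathbb B$ define
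$$\psi_t(y)=\tfrac12\|y\|^2+\tfrac12\sum_k(r_k(t)-1)(u_k^Ty-b)_+^2,\qquad T_t=\nabla\psi_t.\tag{8}$$
The function $\psi_t$ is continuously differentiable and piecewise quadratic. Its Hessian eigenvalues lie in $[\Lambda^{-1},\Lambda]$, so it is convex on $\mathbb B$.

The map $T_t$ multiplies the height above the base of the $k$th cap by $r_k(t)$ and fixes all points outside the caps. It sends $c\mathbb B$ injectively into $\mathbb B$, and $c\mathbb B\cap H_k$ into $H_k$. Consequently $T_{t'}\circ T_t^{-1}$ is given on $T_t(c\mathbb B)$ by (8) with the positive factors $r_k(t')/r_k(t)$. It is again the gradient of a convex function on $\mathbb B$.

For any probability measure $\rho$ on $c\mathbb B$, the measures $\nu_t=(T_t)_\#\rho$ therefore satisfy
$$W_2(\nu_t,\nu_{t'})=\|T_t-T_{t'}\|_{L^2(\rho)}.$$
Since $T_t$ is affine in $t$, they form a flat, and $\nu_x=\rho$.

*Step 2: the profile as a transport cost.* Let
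$$\beta_t(z,y)=2\{\psi_t(z)-\psi_t(y)-T_t(y)^T(z-y)\}.$$
Then $\Lambda^{-1}\|z-y\|^2\le\beta_t(z,y)\le\Lambda\|z-y\|^2$. For $z,y\in H_k$,
$$\beta_t(z,y)=\|z-y\|^2+(r_k(t)-1)\{u_k^T(z-y)\}^2.\tag{9}$$
With $\chi_t(y)=\|y\|^2-2\psi_t(y)$, expanding the squares gives
$$\|z-T_t(y)\|^2-\|y-T_t(y)\|^2=\beta_t(z,y)+\chi_t(z)-\chi_t(y).$$
For $\mu$ supported in $c\mathbb B$, minimize the expectation over couplings of $\mu$ and $\rho$ to obtain
$$g(t)-\alpha(t)=\min_{Z\sim\mu,\,Y\sim\rho}E\beta_t(Z,Y),\qquad\alpha(t)=\int\chi_t\,d(\mu-\rho).\tag{10}$$
The function $\alpha$ is affine and vanishes at $x$.

*Step 3: the wheel.* For small $\varepsilon>0$ put $h_k=\varepsilon\sqrt{\ell_k(x)}$. The $k$th spoke is the segment from $0$ to $(c-h_k)u_k$. The rim is the circle of radius $c$ about $0$ in the plane of the $u_k$.

Choose finitely many points on the rim and spokes, with consecutive spacing at most $\varepsilon^3$. Include the origin, the tips of the spokes and all points $cu_k$. Let $J$ be the number of points and let $\rho$ be uniform on them. Obtain $\mu$ from $\rho$ by moving the atom at $cu_1$ to the origin. We claim that, uniformly in $t$,
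$$J\{g(t)-\alpha(t)\}=\varepsilon^2\varphi(t)+O(\varepsilon^3).\tag{11}$$

For the upper bound fix $k$. Follow the rim from $cu_1$ to $cu_k$, cross to the tip of the $k$th spoke, and follow that spoke to the origin. Moving each atom on this path, except the last, to its successor turns $\rho$ into $\mu$. By (9), the crossing costs $r_k(t)h_k^2=\varepsilon^2\ell_k(t)$. The other steps have length at most $\varepsilon^3$ and total length at most $2\pi+1$, so together they cost at most $\Lambda(2\pi+1)\varepsilon^3$. Each step carries mass $1/J$. Minimizing over $k$ gives the upper bound.

For the lower bound, every coupling puts mass at least $1/J$ on pairs with $z$ on a spoke and $y$ on the rim. Consider such a pair, with $z$ on the $k$th spoke, and let $K^2=\Lambda\max_D\varphi$.

If $\|z-y\|\ge K\varepsilon$, then $\beta_t(z,y)\ge\varepsilon^2\varphi(t)$. Otherwise both points lie within $2K\varepsilon$ of $cu_k$, and hence in $H_k$ for small $\varepsilon$. The component of $y$ orthogonal to $u_k$ has length at most $K\varepsilon$, so $u_k^Ty\ge c-K^2\varepsilon^2/c$. By (9),
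$$\beta_t(z,y)\ge r_k(t)(h_k-K^2\varepsilon^2/c)^2=\varepsilon^2\ell_k(t)-O(\varepsilon^3).$$
Since $\beta_t\ge0$ on all other pairs, this proves (11). Fix $\varepsilon$ small and take $C=J/\varepsilon^2$.

*Step 4: smoothing.* The maps $T_t$ are uniformly Lipschitz. Thus $g$ and $\alpha$ depend continuously, in the supremum norm, on $(\mu,\rho)\in\mathcal W_2(c\mathbb B)^2$. Approximate both measures by smooth densities with compact support in the interior of $c\mathbb B$, disjoint from the hyperplanes $u_k^Ty=b$. Near these supports $T_t$ is locally affine and invertible, so each $\nu_t$ has a smooth density. ∎

### 7.2 Proof of Theorem 1

Suppose $\kappa(w)>-\infty$, and take $\ell$ from Lemma 1. Then $g-\ell\in\mathcal K(D)$ has the value $g(x)+\eta>0$ at $x$, and $\int\ell\,dw=-\eta$. Therefore
$$\int g\,dw\ge\kappa(w)\{g(x)+\eta\}-\eta.$$
Letting $\eta\to0$ shows that the infimum in (2) is at least $\kappa(w)$.

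Conversely, let $\varphi\in\mathcal K(D)$ with $\varphi(x)=1$, and apply Lemma 2. Since $\int\alpha\,dw=\alpha(x)=0$,
$$\frac{\int g\,dw}{g(x)}=\frac{\int C(g-\alpha)\,dw}{C(g-\alpha)(x)}\longrightarrow\int\varphi\,dw\qquad\text{as }\eta\to0.$$
Taking the infimum over $\varphi$ gives the reverse inequality, using only smooth densities. ∎

### 7.3 Proofs of Theorem 2 and Corollary 1

Adding small constants to $\varphi$ shows that (iii) is equivalent to $\kappa(w)\ge0$. Theorem 1 then gives the equivalence of (i), (ii) and (iii). Taking $f=-\varphi$ shows that (iv) implies (iii).

Assume (iii), and for $f\in C(D)$ define
$$S(f)=\inf\Big\{\int\varphi\,dw:\ \varphi\ge f,\ \varphi\text{ continuous and concave}\Big\}.$$
By (iii), $\min f\le S(f)\le\max f$, and $S$ is sublinear. The Hahn–Banach theorem gives a linear functional $\pi\le S$. Since $\pi(f)\le\max f$ for all $f$, it is a probability measure. It satisfies $\int\varphi\,d\pi\le\int\varphi\,dw$ for concave $\varphi$, which is (iv). Testing with affine functions shows that $\pi$ has mean $x$.

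Uniqueness for $\kappa(w)>0$ follows from Theorem 1. In general, the profile of a minimizer $\mu$ satisfies
$$0=\int g\,dw\ge\int g\,d\pi.$$
The nonnegative weight $\pi$ recovers the flat, so both $\mu$ and $\nu_x$ minimize $F_\pi$. For absolutely continuous $\nu_t$, the function $W_2^2(\cdot,\nu_t)$ is strictly convex under mixtures. Indeed, the average of two plans induced by different maps is not induced by a map, and so is not optimal. Hence $F_\pi$ is strictly convex and $\mu=\nu_x$. ∎

For Corollary 1(a), let $\varphi\in\mathcal K(D)$ with $\varphi(x)=1$. Concavity and nonnegativity on the line through $x$ and $t$ give $|\varphi(t)-1|\le\|t-x\|/\delta$. Integrating against $w$ proves the bound.

For (b), a probability measure on $D$ whose mean is an extreme point is the point mass there. Thus (iv) becomes
$$\int f\,dw\le f(x)\qquad\text{for all continuous convex }f.\tag{12}$$
In particular $\int\|t-x\|^2dw\le0$. Suppose equality holds. For any polynomial $f$, both functions $K\|t-x\|^2\pm f$ are convex on $D$ when $K$ is large. Then (12) gives $\int f\,dw=f(x)$, so $w=\delta_x$. ∎

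### 7.4 Proof of Theorem 3

(a) Let $X'$ be an independent copy of $X$ and let $\sigma^2=\operatorname{Var}X$. Then
$$\sigma^2s_G(t,x)=E(X'-t)(X'-x).\tag{13}$$
Let $\ell_{X,X'}$ be the secant of $\varphi$ with nodes $X$ and $X'$. Symmetrizing (13) gives Jacobi's representation of least squares (see Wu, 1986),
$$L\varphi(x)=\frac{E\{(X-X')^2\ell_{X,X'}(x)\}}{2\sigma^2},$$
in which ties contribute zero. For $\varphi\in\mathcal K(D)$, each secant is nonnegative between its nodes and is at least $\varphi$ outside them. Hence $L\varphi\ge0$ on $D$.

(b) Suppose that $EX=\sum_i\lambda_iv_i$ is a convex combination of extreme points of $D$ that lie in $\mathcal R$. Let $f$ be the distance to their convex hull. By (12), $Lf(v_i)\le f(v_i)=0$, so
$$Ef(X)=Lf(EX)=\sum_i\lambda_iLf(v_i)\le0.$$
Thus $X$ lies in the convex hull of the $v_i$ almost surely, and this hull equals $D$.

If $\mathcal R=D$, Carathéodory's theorem lets us use at most $q+1$ extreme points, so $D$ is a simplex. If the law of $X$ is symmetric and $\mathcal R$ contains an extreme point $v$, it also contains the extreme point $2EX-v$. Then $D$ is a segment, which is impossible for $q\ge2$.

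(c) Fix a vertex $v$ and write $X=\tau v+(1-\tau)U$, with $U$ in the opposite face. For a Dirichlet distribution, $\tau$ and $U$ are independent. Let $s(\tau,1)$ be the global weight function of the scalar predictor $\tau$ at level one. It is an affine function of $X$ and satisfies
$$Es(\tau,1)=1,\qquad E\{s(\tau,1)X\}=v.$$
These properties determine $s_G(X,v)$, so the two functions agree. Conditionally on $U$, the variable $\varphi(X)$ is a nonnegative concave function of $\tau\in[0,1]$. Part (a) gives $L\varphi(v)\ge0$. Every vertex therefore lies in the convex set $\mathcal R$.

(d) We use a classical moment bound for log-concave survival functions (Barlow and Proschan, 1975). For $\varphi\in\mathcal K(D)$, the function $G(u)=P\{\varphi(X)\ge u\}$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Since $G(0)=1$, we have $G(u+v)\le G(u)G(v)$.

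Integrating over $u,v\ge0$ yields $E\varphi(X)^2\le2\{E\varphi(X)\}^2$. So the standard deviation of $\varphi(X)$ is at most its mean. The standard deviation of $s_G(X,x)$ is the Mahalanobis distance $r$ from $x$ to $EX$. Therefore
$$L\varphi(x)=E\varphi(X)+\operatorname{Cov}\{\varphi(X),s_G(X,x)\}\ge(1-r)E\varphi(X).\qquad∎$$

### 7.5 Proof of Theorem 4

Let $(X',\nu')$ be an independent copy of $(X,\nu)$. We compute
$$\Phi=E\{s_G(X',X)W_2^2(\nu,\nu')\}$$
in two ways. Expanding (4) gives the symmetric expression
$$\Delta=(x_3-x_1)(x_3-x_2)d_{12}^2+(x_2-x_1)(x_2-x_3)d_{13}^2+(x_1-x_2)(x_1-x_3)d_{23}^2.$$
By (13), each term has expectation $\sigma^2\Phi$. Hence
$$E\Delta=3\sigma^2\Phi.\tag{14}$$

The second computation uses dilations, that is, the cone structure of Wasserstein space (Takatsu and Yokota, 2012). Translate so that $0\in M$, and let $r=\operatorname{diam}M$. Write
$$\langle\mu,\nu\rangle=\max\{EZ^TY:Z\sim\mu,\ Y\sim\nu\},$$
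so that $W_2^2(\mu,\nu)=m(\mu)+m(\nu)-2\langle\mu,\nu\rangle$. Since $s_G$ has mean one in either argument,
$$\Phi/2=Em(\nu)-E\{s_G(X',X)\langle\nu,\nu'\rangle\}.\tag{15}$$

Global fits exist by compactness. Let $\mu$ be one at $x$. Its dilation by $\lambda\in[0,1]$ is supported in $M$. Up to a constant, the objective value of this dilation is
$$\lambda^2m(\mu)-2\lambda E\{s_G(X',x)\langle\mu,\nu'\rangle\}.$$
Minimality at $\lambda=1$ gives
$$m(\mu)\le E\{s_G(X',x)\langle\mu,\nu'\rangle\}.\tag{16}$$

By gluing and the Cauchy–Schwarz inequality, $\langle\cdot,\nu'\rangle$ is $r$-Lipschitz and $m$ is $2r$-Lipschitz for $W_2$. For fixed $(X,\nu)$, apply (16) to a fit at $X$ nearest to $\nu$. With $E'$ denoting expectation over $(X',\nu')$,
$$m(\nu)-E'\{s_G(X',X)\langle\nu,\nu'\rangle\}\le r\,e\,\{2+E'|s_G(X',X)|\}.$$
The variable $e$ is measurable, since the set of fits has closed graph. As $Es_G(X',X)^2=2$, equation (15) gives
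$$\Phi\le2(2+\sqrt2)\,r\,(Ee^2)^{1/2}.$$
Together with (14) and $6(2+\sqrt2)<21$, this proves (5).

Suppose $e=0$ almost surely. Since $\Delta$ is continuous and nonnegative, it vanishes on all triples from the compact support of $(X,\nu)$. This support contains at least two predictor values. By (4), two of its points with the same predictor have the same response, so it is the graph of a map $\gamma$.

For three distinct predictor values, (4) shows that the three ratios $d_{ij}/|x_i-x_j|$ agree. Hence there is a constant $c$ such that
$$W_2(\gamma(t),\gamma(t'))=c|t-t'|$$
on the support of $X$. Fill each gap in that support with a geodesic. The resulting curve is $c$-Lipschitz, and the distance between its endpoints is $c$ times the length of its parameter interval. It is therefore a constant speed geodesic.

The reverse implication follows from Theorem 3(a) for $d\ge2$, and from the quantile representation for $d=1$. ∎

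### 7.6 Proof of Theorem 5

(a) Let $\mathcal H$ consist of the functions in $\mathcal K(\Theta)$ with maximum one. Concavity along the ray from a maximizer through $\theta$ gives
$$\varphi(\theta)\ge\operatorname{dist}(\theta,\partial\Theta)/\operatorname{diam}\Theta,\qquad\varphi\in\mathcal H.\tag{17}$$
The law of $A+Bx$ is therefore a weight at $\theta(x)$ with $\kappa>0$. Theorem 1 identifies the conditional barycenter as $\nu_{\theta(x)}$.

If $x$ is interior to $\mathcal R$, write $x=(1-\lambda)x'+\lambda EX$ with $x'\in\mathcal R$ and $0<\lambda<1$. For $\varphi\in\mathcal H$, the function $\bar\varphi(t)=E\varphi(A+Bt)$ belongs to $\mathcal K(D)$. By independence and (17),
$$E\{s_G(X,x)\varphi(A+BX)\}=L\bar\varphi(x)\ge\lambda E\varphi(A+BX)\ge c_0>0,\tag{18}$$
where $c_0$ does not depend on $\varphi$.

The class $\mathcal H$ is uniformly bounded, and it is uniformly Lipschitz on each compact subset of the interior of $\Theta$. Such subsets carry probability arbitrarily close to one. The Arzelà–Ascoli theorem therefore gives a strong law of large numbers for the left side of (18), uniformly over $\mathcal H$.

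The empirical weight function $\hat s_G$ converges to $s_G$ uniformly on $D\times D$. Thus, almost surely for all large $n$, the signed measure
$$\hat w=n^{-1}\sum_i\hat s_G(X_i,x)\,\delta_{\theta_i}$$
satisfies $\int\varphi\,d\hat w\ge c_0/2$ for all $\varphi\in\mathcal H$.

This measure has mass one and mean $\hat\theta(x)$. Testing with affine functions shows that $\hat\theta(x)\in\Theta$, and then $\kappa(\hat w)\ge c_0/2$. The sample objective is $F_{\hat w}$, so Theorem 1 gives $\hat\mu_G(x)=\nu_{\hat\theta(x)}$. By Lemma 1, the squared error equals $Q(\hat\theta(x)-\theta(x))$, which is $O_p(n^{-1})$ for least squares with bounded data.

(b) By Theorem 2, there is a flat with smooth densities for which $\nu_x$ does not minimize $F_{w_x}$. Almost surely the sample objectives are eventually uniformly Lipschitz, and they converge uniformly to $F_{w_x}$ on the compact space $\mathcal W_2(M)$. Every limit point of their minimizers minimizes $F_{w_x}$. Hence $\nu_x$ is not a limit point. ∎

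## 8 Concluding Remarks

For multivariate distributions, exact recovery by signed barycenters reduces to a question about real-valued concave functions on the predictor domain. With one predictor, the global model fits data perfectly if and only if they lie on a geodesic. With several predictors, it recovers every flat precisely on the region $\mathcal R$, which can be determined from the design before any responses are observed.

Two questions remain open here. We have no description, simpler than the criterion itself, of all designs on a simplex for which $\mathcal R=D$. Also, the converse in Theorem 4 cannot hold for all designs when $q\ge2$, since $q+1$ affinely independent design points fit arbitrary responses. We do not know whether a perfect fit forces a flat when the design has a positive density on $D$.

## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis* **43** 904–924.

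Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probability Theory and Related Fields* **177** 323–368.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Andoni, A., Naor, A. and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure* **51** 657–700.

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Boissard, E., Le Gouic, T. and Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli* **21** 740–759.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* **44** 375–417.

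Fan, J. and Müller, H.-G. (2021). Conditional Wasserstein barycenters and interpolation/extrapolation of distributions. arXiv:2107.09218.

Fink, A. M. (1998). A best possible Hadamard inequality. *Mathematical Inequalities and Applications* **1** 223–230.

Florea, A. and Niculescu, C. P. (2007). A Hermite–Hadamard inequality for convex-concave symmetric functions. *Bulletin Mathématique de la Société des Sciences Mathématiques de Roumanie* **50** 149–156.

Gallouët, T. O., Natale, A. and Todeschi, G. (2025). Metric extrapolation in the Wasserstein space. *Calculus of Variations and Partial Differential Equations* **64**.

Gallouët, T. O., Natale, A. and Todeschi, G. (2026). Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073.

Jacobs, M. and Zhou, B. (2026). The signed Wasserstein barycenter problem. arXiv:2602.05976.

Nguyen, D. T. and Uribe, C. A. (2026). Fréchet regression on the Bures–Wasserstein manifold. arXiv:2604.03566.

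Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics* **47** 691–719.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34** 335–343.

Sturm, K.-T. (1999). Metric spaces of lower bounded curvature. *Expositiones Mathematicae* **17** 35–47.

Takatsu, A. and Yokota, T. (2012). Cone structure of $L^2$-Wasserstein spaces. *Journal of Topology and Analysis* **4** 237–253.

Tornabene, F., Veneroni, M. and Savaré, G. (2025). Generalized Wasserstein barycenters. arXiv:2411.06838.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics* **14** 1261–1295.
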